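# Multi-Epoch Matrix Mechanisms in Closed Form: Sharp Error and the Optimality of Fixed Epoch Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Choquette-Choo, McMahan, Rush and Thakurta characterize optimal multi-epoch matrix factorizations by a dual program, which treats scalar contributions and must be solved numerically. We give an exact dual for vector contributions and use it to solve the problem explicitly. For circulant workloads our solution is exact. For SGD with arbitrary momentum and weight decay and a slowly varying learning rate, we determine the optimal loss over $k$ epochs up to a factor $1+O(k^{-1/14})$. The estimate is uniform in the momentum, the decay and the epoch length, and an FFT-based mechanism attains it without numerical optimization. Earlier bounds for momentum and decay matched only up to factors depending on the optimizer. Our lower bound holds for every public batch schedule with the same batch size, so repeating one fixed order is asymptotically the best such schedule.

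## 1 Introduction

Matrix factorization mechanisms make gradient descent differentially private (DP) by adding noise that is correlated across steps. Choquette-Choo et al. (2023a) extended them to $k$ passes over $b$ batches, for $n=kb$ steps in total. Their main result (Thm. 3.1) expresses the Lagrange dual of the optimal factorization problem in closed form.

That theorem leaves three matters open. First, it concerns scalar contributions and uses $b2^k$ multipliers; to handle gradients and large $k$, the authors add a sign constraint that can increase the loss. Second, the optimal loss and mechanism come only from a numerical solve, at a cost at least cubic in $n$. Third, the batch schedule is an input, so the theorem does not say whether another schedule would be better.

**Our Contributions**

1) We give an exact dual for vector contributions, with no sign constraint and one matrix multiplier per participation pattern (Thm. 3.1). For circulant workloads we solve it exactly (Thm. 3.2).

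2) Our main result, Thm. 4.1, treats SGD with momentum, weight decay and learning rates $\eta_j$. As $k\to\infty$, the optimal loss is asymptotic to
$$\Lambda=\Big(\frac1b\sum_{j=1}^n\sqrt{\|Ae_j\|^2+\eta_j^2\Delta}\Big)^2 .$$
Here $A$ is the workload and $\Delta$ is an explicit sum built from the optimizer's frequency response. The mechanism attaining this value is set up in $O(n)$ time and generates noise in $O(n\log n)$ time per coordinate.

3) The same theorem shows that no public batch schedule, with any factorization, asymptotically beats $\Lambda$.

4) We evaluate $\Lambda$ in standard cases (Cor. 4.1). For prefix sums, with $\lambda=(\ln b)/\pi$, the optimal root mean squared error is asymptotic to
$$\frac{2}{3\sqrt k}\Big((k+\lambda^2)^{3/2}-\lambda^3\Big).$$

**Related work** The closest result is that of Kalinin et al. (2025), building on Kalinin and Lampert (2024). Under the minimum-separation schema of Choquette-Choo et al. (2023b), they show that the optimal error has order $k+\sqrt k\log n$ without weight decay and $\sqrt k$ with it. Their constants depend on the optimizer, and they leave the constant-factor gap open. Kalinin et al. (2026, Thm. 4) find the exact optimum for prefix sums when $b=1$; our formula then equals theirs. For a single participation, the prefix-sum optimum is known up to an additive $o(1)$ (arXiv:2612.44794). Fourier mechanisms appear in Fawaz et al. (2013), Choquette-Choo et al. (2023a, Sec. 4) and Henzinger and Upadhyay (2025).

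Our proofs borrow three classical ideas. Dividing a spectrum by the sum of its aliases is the orthonormalization device of wavelet theory (Daubechies, 1992). Our dual certificates are modeled on the square-root measurement of quantum detection (Eldar and Forney, 2001). The comparison of schedules adapts the argument that equal spacing minimizes a convex pair energy on a line (Hubbard, 1978).

## 2 Sensitivity and Batch Schedules with Multiple Participations

A *participation schema* $\Pi$ is a family of patterns $P\subseteq[n]$ that covers $[n]$. Let $A\in\mathbb R^{n\times n}$ be invertible. Given $A=BC$, with any inner dimension, the matrix mechanism maps a stream $x\in\mathbb R^{n\times d}$ to $B(Cx+z)$. The Gaussian noise $z$ is scaled to
$$\operatorname{sens}_d(C)=\max_G\|CG\|_F,$$
where $G\in\mathbb R^{n\times d}$ has rows of norm at most one and vanishes outside the rows of some $P\in\Pi$. For lower-triangular $A$, the privacy guarantee extends to adaptive streams (Denisov et al., 2022, Thm. 2.1; Choquette-Choo et al., 2023a, Thm. 2.2).

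**Vector contributions** The sensitivity is nondecreasing in $d$ and constant for $d\ge n$. Write $\operatorname{sens}(C)$ for this final value, and define
$$\mathcal L(B,C)=\operatorname{sens}(C)^2\|B\|_F^2,\qquad \mathcal L^\star(A,\Pi)=\inf_{BC=A}\mathcal L(B,C).$$
Upper bounds on $\mathcal L$ hold in every dimension. For lower bounds, Briët et al. (2010, Thm. 1), applied to each pattern, gives
$$\operatorname{sens}_d(C)^2\ge c_d\operatorname{sens}(C)^2,\qquad c_d=\frac2d\Big(\frac{\Gamma((d+1)/2)}{\Gamma(d/2)}\Big)^2=1-\Theta(1/d).$$
Our lower bounds therefore hold as stated for $d\ge n$, and with the factor $c_d$ otherwise.

**Balanced schedules** Let $n=kb$. *Fixed epoch order* is the schema $\Pi_{k,b}$ of residue classes modulo $b$.

**Definition 1.** A schema is *$b$-balanced* if some distribution on its patterns has $\Pr[t\in P]=1/b$ for every step $t$.

Any schedule whose batches each hold a $1/b$ fraction of the data is $b$-balanced: take the pattern of a uniformly random example. This includes fixed epoch order, publicly reshuffled epochs, and schedules that use some examples more often than others. Minimum separation is also $b$-balanced, since it contains $\Pi_{k,b}$. Throughout, no credit is taken for privacy amplification.

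**Encoders with known sensitivity** If the columns of $C$ within each pattern are orthogonal, then in every dimension
$$\operatorname{sens}_d(C)^2=\max_{P\in\Pi}\sum_{j\in P}\|Ce_j\|^2.\tag{1}$$
The next lemma produces such encoders from any spectrum. For $N$ divisible by $b$, let $\langle\cdot\rangle$ denote the average over the $N$ frequencies $\omega\in\frac{2\pi}{N}\mathbb Z$ modulo $2\pi$.

**Lemma 2.1.** *Let $\phi$ be positive and even on these frequencies, and put $\Psi(\omega)=\sum_{r=1}^{b-1}\phi(\omega+2\pi r/b)$. Let $K$ be the $N\times N$ circulant matrix with eigenvalues*
$$\kappa=\frac{b\phi}{\phi+\Psi}.\tag{2}$$
*Then $K$ is real and positive definite, and $K_{jl}=\mathbf 1[j=l]$ whenever $j\equiv l\pmod b$.*

All proofs are in Apps. B and C.

## 3 Optimal Matrices for Vector Contributions

A *certificate* consists of a distribution on $\Pi$ and matrices $W_P$, each with $n$ columns, such that $\mathbb E\,W_P^\top W_P\preceq I$.

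**Theorem 3.1.** *For every invertible $A$ and every schema $\Pi$,*
$$\sqrt{\mathcal L^\star(A,\Pi)}=\max_{\text{certificates}}\ \mathbb E\sum_{j\in P}\|W_PAe_j\|.$$

**Remark** The proof rests on the same convex duality as the scalar theorem. This form contains no matrix square root, so we can evaluate it on explicit certificates.

**Corollary 3.1.** *If the patterns are disjoint, then some optimal encoder makes $(C^\top C)_{[P,P]}$ diagonal with trace one for every $P\in\Pi$.*

Pillutla et al. (2025, Sec. 5.6) ask when the trace constraints may be imposed as equalities. By the corollary, disjointness suffices for every workload.

**Theorem 3.2.** *Suppose $F=(A^\top A)^{1/2}$ is circulant, with entries $f(j-l)$ and eigenvalues $\phi(\omega)$. Then for all $k$ and $b$,*
$$\mathcal L^\star(A,\Pi_{k,b})=nk\sum_{m=0}^{k-1}f(mb)^2 .$$
*The encoder $C=K^{1/2}$ from Lem. 2.1, with $N=n$, is optimal.*

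Training workloads are not circulant. Their memory can span the entire run, and their learning rate changes. We turn to them next.

## 4 An Asymptotically Optimal FFT-based Factorization

Consider the recursion $m_t=\beta m_{t-1}+x_t$, $\theta_t=\alpha\theta_{t-1}+\eta_tm_t$. Its workload is lower triangular, with
$$A_{tj}=\sum_{u=j}^{t}\alpha^{t-u}\eta_u\beta^{u-j}.\tag{3}$$
We assume
$$\alpha,\beta\in[0,1],\qquad \eta_t>0,\qquad |\ln\eta_{t+1}-\ln\eta_t|\le L/n.\tag{4}$$
The parameters $\alpha$ and $\beta$ may depend on $k$ and $b$. This class contains both workloads used by Choquette-Choo et al. (2023a): prefix sums, and momentum with linear cooldown to a fixed fraction of the initial rate.

**The value** For $\tau\ge1$, define the damped frequency response and the sum of its aliases:
$$\phi_\tau(\omega)=\big(|1-\alpha e^{i\omega}|^2+\tau^{-2}\big)^{-1/2}\big(|1-\beta e^{i\omega}|^2+\tau^{-2}\big)^{-1/2},$$
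$$\Psi_\tau(\omega)=\sum_{r=1}^{b-1}\phi_\tau(\omega+2\pi r/b).$$
From now on $N=3n$, $\phi=\phi_n$ and $\Psi=\Psi_n$. Set
$$\Delta=\langle\phi\Psi\rangle,\qquad \ell_j=\|Ae_j\|,\qquad \sigma_j=\sqrt{\ell_j^2+\eta_j^2\Delta},\qquad \Lambda=\Big(\frac1b\sum_{j=1}^n\sigma_j\Big)^2.\tag{5}$$

**The mechanism** We multiply stationary noise by a smooth envelope close to $\sigma_j^{-1/2}$. For a sequence $z$ on $\mathbb Z$, let
$$(\mathcal S_Hz)_j=H^{-2}\sum_{0\le p,p'<H}z_{j-p-p'}.$$
Put $\eta_j=\eta_1$ and $\sigma_j=\sigma_1$ for $j\le0$. Take $\delta=k^{-1/14}$ and $H=b\lceil\delta k\rceil\le n$. The envelope is
$$s=\mathcal S_Hz,\qquad z_j=(\sigma_j+\delta\sigma_1)^{-1/2}\ \text{ for }3-2H\le j\le n,\qquad z_j=0\ \text{ otherwise}.$$
Let $K$ be the matrix of Lem. 2.1, indexed by $\mathcal I=\{1-2n,\dots,n\}$. Let $\widetilde A$ be given by (3), with rows $[n]$ and columns $\mathcal I$. Our factorization of $A$ is
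$$B=\widetilde A\operatorname{diag}(s_{\mathcal I})\,K^{-1/2},\qquad C=(K^{1/2})_{[:,[n]]}\operatorname{diag}(s_1,\dots,s_n)^{-1}.\tag{6}$$
The columns with $j\le0$ amount to running the optimizer on noise alone before the first gradient arrives.

**Theorem 4.1 (Main result).** *There is a constant $c$, depending only on $L$, such that the following hold for all $k,b\ge1$ and every workload satisfying (3) and (4).*

*(a) Under fixed epoch order, the factorization (6) has $\mathcal L(B,C)\le(1+ck^{-1/14})\Lambda$.*

*(b) Every $b$-balanced schema $\Pi$ has $\mathcal L^\star(A,\Pi)\ge(1-ck^{-1/6})\Lambda$.*

Thus fixed epoch order with (6) is asymptotically optimal over factorizations and schedules jointly.

**Corollary 4.1.** *Let $\mathrm{RMSE}^\star=\sqrt{\mathcal L^\star(A,\Pi_{k,b})/n}$, and fix $\alpha,\beta,L$. The following hold as $k\to\infty$, uniformly in $b$ and the learning rates.*

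*(a) If $\alpha=1$ and $\beta<1$, then with $\lambda=(\ln b)/\pi$,*
$$\mathrm{RMSE}^\star\sim\frac{\sqrt k}{1-\beta}\cdot\frac1n\sum_{j=1}^n\eta_j\sqrt{k(1-j/n)+\lambda^2}.$$

*(b) If $\alpha,\beta<1$, let $f_\infty$ be the sequence of Fourier coefficients of $|1-\alpha e^{i\omega}|^{-1}|1-\beta e^{i\omega}|^{-1}$. Then*
$$\mathrm{RMSE}^\star\sim\Big(\frac1n\sum_{j=1}^n\eta_j\Big)\Big(k\sum_{m\in\mathbb Z}f_\infty(mb)^2\Big)^{1/2}.$$

Taking $\beta=0$ and $\eta_j=1$ in (a) gives the prefix-sum formula of Sec. 1.

**Remark** For prefix sums with $(k,b)=(20,100)$, an approximate evaluation of (5) gives $\Lambda\approx6.6\times10^5$. Choquette-Choo et al. (2023a) report $6.5\times10^5$ for their numerically optimized mechanism. This comparison only illustrates the formula, since our error bounds say little at such a small $k$.

**Computation Costs** The optimizer has a two-dimensional state, so a backward recursion on $2\times2$ matrices gives all $\ell_j$ in $O(n)$ arithmetic operations. The function $\phi+\Psi$ has period $2\pi/b$, so $\kappa$ and $\Delta$ also take $O(n)$ operations, as does $s$ by running sums. Applying $B$ to a noise vector takes two FFTs and one pass of the optimizer.

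## 5 Discussion and Conclusions

For SGD with momentum, decay and a slowly varying learning rate, the optimal multi-epoch loss has an explicit leading term. A Fourier mechanism attains it once its spectrum is divided by the alias sum and its amplitude is allowed to vary in time. Changing the public batch schedule cannot improve this term.

Thm. 4.1 is sharp only as $k\to\infty$, and we have not optimized its exponents. Its lower bound applies to minimum separation, but we do not claim that it is attained there. Amplified mechanisms and nonlinear mechanisms are outside its scope.

## A Summary of notation

| Symbol | Meaning |
|---|---|
| $O(\cdot),\ \lesssim,\ \asymp$ | Bounds with constants depending only on $L$, except in App. C.4 |
| $\Sigma$ | $\sum_{j=1}^n\sigma_j$, so that $\Lambda=\Sigma^2/b^2$ |
| $v^+$ | The shifted sequence, $v^+_j=v_{j+1}$ |
| $\partial_\gamma v,\ \nabla v$ | $v-\gamma v^+$ and $v-v^+$ |
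| $\hat y(\omega)$ | $\sum_jy_je^{-i\omega j}$, so that $\widehat{\partial_\gamma y}=(1-\gamma e^{i\omega})\hat y$ |

Products of sequences are pointwise. We use the product rule
$$\partial_\gamma(sv)=s\,\partial_\gamma v+\gamma(\nabla s)\,v^+.\tag{7}$$
Telescoping gives
$$\|\nabla^p\mathcal S_Hz\|_\infty\le(2/H)^p\|z\|_\infty\qquad(p=0,1,2).\tag{8}$$

## B Analysis for Secs. 2 and 3

### B.1 Proof of Lem. 2.1

The function $\kappa$ is positive and even, so $K$ is real and positive definite. Its entries are $K_{jl}=\langle\kappa(\omega)e^{i\omega(j-l)}\rangle$. If $b$ divides $j-l$, the exponential is invariant under the shifts $\omega\mapsto\omega+2\pi r/b$, which permute the frequencies. Averaging over these shifts replaces $\kappa$ by $1$. ∎

### B.2 Proof of Thm. 3.1

**Every certificate gives a lower bound.** Fix $A=BC$ and $P$. For $j\in P$, let row $j$ of $G$ be the unit vector along $W_PAe_j$, or zero if that vector vanishes. Let the other rows be zero. Then
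$$\sum_{j\in P}\|W_PAe_j\|=\operatorname{tr}(W_PBCG)\le\|W_PB\|_F\operatorname{sens}(C).$$
Take expectations and use $\mathbb E\|W_PB\|_F^2\le\|B\|_F^2$.

**Some certificate is tight.** Let $\mathcal U_P$ be the set of positive semidefinite matrices supported on $P\times P$ with diagonal entries at most one. Let $\mathcal U$ be the convex hull of their union. Then $\operatorname{sens}(C)^2=\max_{U\in\mathcal U}\operatorname{tr}(C^\top CU)$.

Let $U$ maximize $\operatorname{tr}\big((AUA^\top)^{1/2}\big)$ over the compact set $\mathcal U$, with value $v$. Since $\Pi$ covers $[n]$, the set $\mathcal U$ contains some $U_0\succ0$. If $U$ were singular, the value at $(1-t)U+tU_0$ would be at least $\sqrt{1-t}\,v+c'\sqrt t$ for some $c'>0$. This exceeds $v$ for small $t$, so $U\succ0$.

Put $Q=AUA^\top$ and $X=A^\top Q^{-1/2}A$. The objective has gradient $X/2$ at $U$, so
$$\operatorname{tr}(XU')\le\operatorname{tr}(XU)=v\quad\text{for all }U'\in\mathcal U.\tag{9}$$
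Thus $C=X^{1/2}$ has squared sensitivity $v$, and $\|AC^{-1}\|_F^2=\operatorname{tr}Q^{1/2}=v$. Hence $\mathcal L^\star\le v^2$.

Write $U=\sum_Pp_PU_P$ with $p$ a distribution and $U_P=G_PG_P^\top\in\mathcal U_P$. The matrices $W_P=G_P^\top A^\top Q^{-1/2}$ satisfy $\mathbb E\,W_P^\top W_P=I$. Their value is at least $\mathbb E\operatorname{tr}(W_PAG_P)=\operatorname{tr}(XU)=v$. ∎

### B.3 Proof of Cor. 3.1

For disjoint patterns, $U\succ0$ forces every $p_P$ to be positive and every $U_P$ to be positive definite on $P$. By (9), each $U_P$ then maximizes $\operatorname{tr}(X\,\cdot)$ on $\mathcal U_P$, with value $v$. Its off-diagonal entries can be perturbed in both directions, so $X_{[P,P]}$ is diagonal. The maximum therefore equals $\operatorname{tr}X_{[P,P]}$. Take $C=(X/v)^{1/2}$. ∎

### B.4 Proof of Thm. 3.2

Let $\nu^2=\sum_{m=0}^{k-1}f(mb)^2$. Parseval's identity gives
$$\langle\phi(\phi+\Psi)\rangle=\sum_tf(t)^2\sum_{r=0}^{b-1}e^{2\pi irt/b}=b\nu^2.\tag{10}$$
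By Lem. 2.1 and (1), $C=K^{1/2}$ has squared sensitivity $k$. By (2) and (10), $\|AC^{-1}\|_F^2=n\langle\phi^2/\kappa\rangle=n\nu^2$.

Conversely, take $P$ uniform and $W_P=\sqrt b\,F_{[P,:]}A^{-1}$. Then $\mathbb E\,W_P^\top W_P=I$, and $\|W_PAe_j\|=\sqrt b\,\nu$ for $j\in P$. Thm. 3.1 gives $\mathcal L^\star\ge k^2b\nu^2=nk\nu^2$. ∎

## C Analysis for Sec. 4

By scaling we may assume $\eta_1=1$. Extend $\eta$ to $\mathbb Z$ by its first and last values. Then $\eta\asymp1$ and $|\nabla\eta|\lesssim1/n$.

### C.1 Estimates on the workload

Let $a_u=\sum_{l=0}^u\alpha^{u-l}\beta^l$ and $\mathcal E_m=\sum_{u=0}^{m-1}a_u^2$. By (3), $\widetilde A_{tj}\asymp a_{t-j}$ for $j\le t$, and so $\ell_j^2\asymp\mathcal E_{n-j+1}$.

**Lemma C.1.**

*(a) $\mathcal E_{m'}\le4(m'/m)^3\mathcal E_m$ for $m'\ge m\ge1$.*

*(b) $\ell_{j+1}\le e^{L/n}\ell_j$ and $\sigma_{j+1}\le e^{L/n}\sigma_j$. Moreover, $\Sigma\asymp n\sigma_1$.*

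*(c) $\max_\omega\phi\Psi\lesssim nk^{-1/2}\ell_1\sqrt\Delta$.*

*Proof.* (a) The sequence $a_u/(u+1)$ is nonincreasing. This is clear if $\alpha=\beta=0$. Otherwise assume by symmetry that $\beta\le\alpha$; the sequence is then $\alpha^u$ times a running average of the nonincreasing sequence $(\beta/\alpha)^l$. Hence $\mathcal E_m\ge ma_{m-1}^2/3$, and $a_u\le(m'/m)a_{m-1}$ for $m\le u<m'$. These two bounds give (a).

(b) The first two claims follow from $0\le A_{t+1,j+1}\le e^{L/n}A_{tj}$ and (4). They give $\sigma_j\lesssim\sigma_1$ for all $j$. Part (a) gives $\sigma_j\gtrsim\sigma_1$ for $j\le\lceil n/2\rceil$.

(c) Assume $b\ge2$, since otherwise $\Psi=0$. We have
$$|1-\gamma e^{i\omega}|^2=(1-\gamma)^2+4\gamma\sin^2(\omega/2).\tag{11}$$
So $\phi$ is nonincreasing in the distance from $\omega$ to $2\pi\mathbb Z$, and it changes by a bounded factor when that distance doubles. Comparing term by term, $\Psi(\omega_0)\asymp\Psi(0)$ for $|\omega_0|\le\pi/b$.

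Given $\omega$, choose such an $\omega_0$ congruent to $\omega$ modulo $2\pi/b$. The sum $\phi+\Psi$ agrees at the two points, and $\phi(\omega)\le\phi(\omega_0)$. Hence $\Psi(\omega)\ge\Psi(\omega_0)\gtrsim\Psi(0)$. Since $\langle\Psi\rangle=(b-1)\langle\phi\rangle$, this yields
$$\Delta\gtrsim\Psi(0)\langle\phi\rangle\gtrsim\Psi(0)^2/b.$$
If $\omega\not\equiv\omega_0\pmod{2\pi}$, then $\phi(\omega)$ is a term of $\Psi(\omega_0)$. Therefore
$$\phi(\omega)\Psi(\omega)\le\phi(\omega)\big(\phi(\omega_0)+\Psi(\omega_0)\big)\le2\phi(0)\Psi(\omega_0).$$
The final bound also holds when $\omega\equiv\omega_0$. Thus $\max\phi\Psi\lesssim\phi(0)\sqrt{b\Delta}$. Finally,
$$\phi(0)\lesssim\Big(\sum_{0\le u<n/2}\alpha^u\Big)\Big(\sum_{0\le u<n/2}\beta^u\Big)\le\sum_{u<n}a_u\le\sqrt{n\mathcal E_n}\lesssim\sqrt n\,\ell_1,$$
and $\sqrt{nb}=nk^{-1/2}$. ∎

### C.2 Proof of Thm. 4.1(a)

Here $\delta=k^{-1/14}$ and $H\asymp\delta n$. We show that $\operatorname{sens}(C)^2$ and $\|B\|_F^2$ are each at most $(1+O(\delta))\Sigma/b$.

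**Sensitivity.** By Lem. 2.1 and (1), $\operatorname{sens}(C)^2=\max_P\sum_{j\in P}s_j^{-2}$. For $j\in[n]$, the value $s_j$ is an average of nonzero entries of $z$. By Jensen's inequality, $s_j^{-2}$ is at most the same average of $z^{-2}$. Since $b$ divides $H$, the weights of $\mathcal S_H$ put mass $1/b$ on each residue class. Hence
$$\operatorname{sens}(C)^2\le\frac1b\sum_{j=3-2H}^n(\sigma_j+\delta\sigma_1)\le(1+O(\delta))\frac\Sigma b.$$

**Splitting the decoder norm.** For $t\in[n]$, let $v_j$ be the right side of (3), for all $j\in\mathbb Z$, and let $y^{(t)}=sv$. This sequence is supported in $[3-2H,n]$. By (2) and Parseval's identity,
$$b\|B\|_F^2=\sum_t\|y^{(t)}\|^2+\sum_t\big\langle|\hat y^{(t)}|^2\,\Psi/\phi\big\rangle.\tag{12}$$
The operator $\mathcal S_H$ averages only current and earlier entries. So Lem. C.1(b) gives $s_j^2\le(1+O(\delta))/\sigma_j$ for $j\le n$, and in particular
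$$\sum_{j=1}^ns_j^2\sigma_j^2\le(1+O(\delta))\Sigma.\tag{13}$$
Fewer than $2H$ indices $j\le0$ have $s_j\ne0$. The corresponding columns of $\widetilde A$ have squared norm $O(\mathcal E_{3n})$, which is $O(\sigma_1^2)$ by Lem. C.1(a). Therefore
$$\sum_t\|y^{(t)}\|^2\le\sum_{j=1}^ns_j^2\ell_j^2+O(\delta\Sigma).\tag{14}$$

**The alias term.** Fix $t$ and write $y=y^{(t)}$. From (3),
$$(\partial_\beta v)_j=\alpha^{t-j}\eta_j\,\mathbf 1[j\le t],\qquad(\partial_\alpha\partial_\beta v)_j=\eta_t\mathbf 1[j=t]+\alpha^{t-j}(\nabla\eta)_j\,\mathbf 1[1\le j<t].$$
The second sequence has absolute sum $O(1)$, and $(\partial_\alpha v)_j=\sum_{l\ge0}\beta^l(\partial_\alpha\partial_\beta v)_{j+l}$. So, entrywise on $j\ge1-2H$,
$$|v|\lesssim n,\qquad|\partial_\alpha v|,\ |\partial_\beta v|\lesssim1,\qquad|\partial_\alpha\partial_\beta v-\eta_te_t|\lesssim1/n.$$
Applying (7) twice gives
$$\partial_\alpha\partial_\beta y=s\,\partial_\alpha\partial_\beta v+(\nabla s)(\alpha\,\partial_\beta v+\beta\,\partial_\alpha v)^++\alpha\beta(\nabla^2s)\,v^{++}.$$
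Let $z_*=(\delta\sigma_1)^{-1/2}\ge\|z\|_\infty$. By (7) and (8), each of the four sequences
$$\partial_\alpha\partial_\beta y-\eta_ts_te_t,\qquad\partial_\alpha y/n,\qquad\partial_\beta y/n,\qquad y/n^2$$
has entries $O(z_*/(\delta^2n))$. All four are supported in $[1-2H,n]$, which contains at most $3n$ integers. Let $R_t(\omega)$ be the sum of the moduli of their Fourier transforms. Parseval's identity gives
$$\langle R_t^2\rangle\lesssim\frac{z_*^2}{\delta^4n}=\frac1{\delta^5n\sigma_1}.$$
Since $1/\phi\le(|1-\alpha e^{i\omega}|+1/n)(|1-\beta e^{i\omega}|+1/n)$, we have $|\hat y|/\phi\le\eta_ts_t+R_t$.

By Lem. C.1(c), $\ell_1\sqrt\Delta\le\sigma_1^2$ and $k^{-1/2}=\delta^7$,
$$\sum_t\langle\phi\Psi R_t^2\rangle\lesssim n\cdot n\delta^7\sigma_1^2\cdot\frac1{\delta^5n\sigma_1}\lesssim\delta^2\Sigma.$$
The triangle inequality over $(t,\omega)$, with weight $\phi\Psi$, now gives
$$\sum_t\big\langle|\hat y^{(t)}|^2\Psi/\phi\big\rangle\le\Big(\Big(\Delta\sum_t\eta_t^2s_t^2\Big)^{1/2}+O(\delta\sqrt\Sigma)\Big)^2\le\Delta\sum_t\eta_t^2s_t^2+O(\delta\Sigma).$$
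The last step uses (13). Adding (14), we see that (12) is at most $\sum_js_j^2\sigma_j^2+O(\delta\Sigma)\le(1+O(\delta))\Sigma$. ∎

### C.3 Proof of Thm. 4.1(b)

In this subsection we take
$$\delta=k^{-1/6},\qquad H=b\lceil\delta k\rceil,\qquad\tau=\delta^2n\ge1.$$
Then $H/n$ and $\tau/H$ are $O(\delta)$. We may assume that $\delta$ is smaller than any required constant depending on $L$, since otherwise the claim is vacuous for large $c$. Let $P$ be a random pattern with $\Pr[t\in P]=1/b$ for all $t$.

Let $f$ be the sequence of Fourier coefficients of $\phi_\tau$, and let $\nu^2=\sum_{m\in\mathbb Z}f(mb)^2$. As in (10),
$$\Delta':=b\nu^2-\|f\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}\phi_\tau\Psi_\tau\,d\omega\ge0.$$
Put $\sigma'_j=(\ell_j^2+\eta_j^2\Delta')^{1/2}$. We first show that the extra damping costs little.

**Lemma C.2.** *For all $j\in[n]$, $\sigma'_j\ge\sigma_j-O(\delta\sigma_1)$.*

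*Proof.* If $b=1$, then $\Delta=\Delta'=0$. Assume $b\ge2$. By (11), $|1-\gamma e^{i\omega}|^2\ge\sin^2(\omega/2)$, so
$$0\le1-\frac{\phi_\tau}{\phi}\le\frac2{1+\tau^2\sin^2(\omega/2)}.$$
The right side has average $O(1/\tau)$, because $\tau\le n$. The quantity $\langle\phi\Psi\rangle$ is a quadratic form in $\phi$ with symmetric nonnegative coefficients. With Lem. C.1(c), this gives
$$\Delta-\langle\phi_\tau\Psi_\tau\rangle\le2\langle(\phi-\phi_\tau)\Psi\rangle\lesssim\frac{\max\phi\Psi}{\tau}\lesssim\delta\,\ell_1\sqrt\Delta.$$
Each factor of $1/\phi_\tau$ is $1$-Lipschitz and at least $1/\tau$. So $\ln(\phi_\tau\Psi_\tau)$ is $4\tau$-Lipschitz, and $\Delta'=(1+O(\tau/n))\langle\phi_\tau\Psi_\tau\rangle$. It follows that $\Delta-\Delta'\le O(\delta\sigma_1\sqrt\Delta)$.

If $\Delta'\ge\Delta$, the claim is immediate. Otherwise $\sigma_j-\sigma'_j\le\eta_j^2(\Delta-\Delta')/\sigma_j\le\eta_j(\Delta-\Delta')/\sqrt\Delta$, which proves it. ∎

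The next lemma compares an arbitrary schedule with equal spacing. Define
$$Y_j=\Big(\sum_{l\in P}f(l-j)^2\Big)^{1/2}.$$

**Lemma C.3.** *For every interval $J\subseteq[n]$ of $H$ steps,*
$$\mathbb E\sum_{j\in P\cap J}Y_j\ge(1-O(\delta))\frac Hb\,\nu.$$

*Proof.* If $\alpha=\beta=0$, then $f$ is supported at zero and $Y_j=\nu$ on $P$. Otherwise, apply the identity
$$\frac1{\sqrt{gh}}=\frac2\pi\int_0^{\pi/2}\frac{d\theta}{g\cos^2\theta+h\sin^2\theta}$$
to the two factors of $\phi_\tau$. By (11), $\phi_\tau$ is a mixture of functions $1/(c_0+c_1(2-2\cos\omega))$ with $c_0\ge\tau^{-2}$ and $0<c_1\le1$. Such a function has Fourier coefficients $e^{-x|t|}/(2c_1\sinh x)$, where $2\cosh x-2=c_0/c_1$. Hence
$$f(t)=\int e^{-x|t|}\,d\mu(x)\tag{15}$$
for a finite positive measure $\mu$ supported on $x\gtrsim1/\tau$. This formula extends $f$ to a nonnegative, decreasing, convex function on $[0,\infty)$.

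Write $P\cap J=\{t_1<\dots<t_q\}$, so that $\mathbb Eq=H/b$. By Cauchy–Schwarz, $\nu Y_{t_u}\ge\sum_{u'}f((u'-u)b)f(t_{u'}-t_u)$. Summing over $u$,
$$\nu\sum_{j\in P\cap J}Y_j\ge qf(0)^2+2\sum_{m\ge1}f(mb)Z_m,\qquad Z_m=\sum_{u=1}^{q-m}f(t_{u+m}-t_u).\tag{16}$$
Let $D_m=-f'(mb)\ge0$. The gaps appearing in $Z_m$ sum to at most $mH$. Bounding $f$ below by its tangent at $mb$ gives
$$Z_m\ge(q-m)\big(f(mb)+mbD_m\big)-mHD_m.$$
This also holds for $q\le m$, when the right side is nonpositive. Taking expectations,
$$\mathbb EZ_m\ge\frac Hbf(mb)-m\big(f(mb)+mbD_m\big).$$

To sum the error terms, use (15) with variables $x,x'$, and put $w=b(x+x')\gtrsim b/\tau$. The quantity $mw(1+mw)e^{-mw/2}$ is bounded, and $\sum_{m\ge0}e^{-mw/2}\le2\sum_{m\ge0}e^{-mw}$. Therefore
$$\sum_{m\ge1}mf(mb)\big(f(mb)+mbD_m\big)\le\iint\sum_{m\ge1}m(1+mw)e^{-mw}\,d\mu\,d\mu\lesssim\frac\tau b\iint\sum_{m\ge0}e^{-mw}\,d\mu\,d\mu\le\frac\tau b\nu^2.$$
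The expectation of (16) is thus at least $(H-O(\tau))\nu^2/b$. ∎

We next fit a tapered copy of convolution by $f$ underneath the workload.

**Lemma C.4.** *There is a nonnegative vector $\chi\in\mathbb R^n$, with $\chi_j=(1+O(\delta))\eta_j$ for $2H<j\le n-2H$, such that*
$$M_{lj}=f(l-j)\chi_j\qquad(l\in\mathbb Z,\ j\in[n])$$
*satisfies $M^\top M\preceq A^\top A$.*

*Proof.* Start with $\chi=\mathcal S_H(\eta\mathbf 1_{[1,n-2H]})$. It is supported in $[n]$ and has the required values. It suffices to show $\|A^{-\top}M^\top\|\le1+O(\delta)$, since we may then rescale $\chi$.

Let $\xi$ be a sequence on $\mathbb Z$ of unit Euclidean norm, and put $v=f*\xi$. Then $M^\top\xi=\chi v$. The definition of $\phi_\tau$ gives
$$\|\partial_\alpha\partial_\beta v\|\le1,\qquad\|\partial_\alpha v\|,\ \|\partial_\beta v\|\le\tau,\qquad\|v\|\le\tau^2.$$
Inverting and transposing the optimizer's recursion shows that $A^{-\top}(\chi v)$ is the restriction to $[n]$ of $\partial_\alpha\big(\eta^{-1}\partial_\beta(\chi v)\big)$. With $g=\chi/\eta$ and $h=(\nabla\chi)/\eta$, rule (7) expands this sequence as
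$$g\,\partial_\alpha\partial_\beta v+\alpha(\nabla g)\,\partial_\beta v^++\beta h\,\partial_\alpha v^++\alpha\beta(\nabla h)\,v^{++}.$$
By (4) and (8), $|g|\le1+O(\delta)$, $|\nabla g|+|h|\lesssim1/H$ and $|\nabla h|\lesssim1/H^2$. The norm of the sequence is at most $1+O(\delta+\tau/H+\tau^2/H^2)=1+O(\delta)$. ∎

**The certificate.** Each pattern receives its own rows of $M$, and all patterns share the rest of the workload:
$$W_P=\begin{bmatrix}\sqrt b\,M_{[P,:]}\\ (A^\top A-M^\top M)^{1/2}\end{bmatrix}A^{-1}.$$
Each row of $M$ is selected with probability at most $1/b$, so $\mathbb E\,W_P^\top W_P\preceq I$. Moreover,
$$\|W_PAe_j\|^2=r_j^2+b\chi_j^2Y_j^2,\qquad r_j^2:=\ell_j^2-\chi_j^2\|f\|^2\ge0.$$

Cut $(2H,n-2H]$ into consecutive intervals of $H$ steps, discarding any remainder. For one such interval $J$, let $e$ be its last step, and let $r_J$ and $\chi_J$ be the minima of $r_j$ and $\chi_j$ on $J$. The triangle inequality in $\mathbb R^2$ and Lem. C.3 give
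$$\mathbb E\sum_{j\in P\cap J}\|W_PAe_j\|\ge(1-O(\delta))\frac Hb\sqrt{r_J^2+b\chi_J^2\nu^2}.$$
On $J$ we have $\ell_j\ge(1-O(\delta))\ell_e$ and $\chi_j=(1+O(\delta))\eta_e$. Using $\|f\|^2\le b\nu^2$, we get
$$r_J^2+b\chi_J^2\nu^2\ge(\sigma'_e)^2-O(\delta)\big(\ell_e^2+\eta_e^2b\nu^2\big).$$
Since $r_e^2\ge0$, we have $\eta_e^2\|f\|^2\lesssim\ell_e^2$, and hence $\eta_e^2b\nu^2=\eta_e^2(\Delta'+\|f\|^2)\lesssim(\sigma'_e)^2$. So $J$ contributes at least $(1-O(\delta))H\sigma'_e/b$. By Lems. C.2 and C.1(b), this is at least
$$\frac1b\Big(\sum_{j=e+1}^{e+H}\sigma_j-O(\delta H\sigma_1)\Big).$$
The intervals $(e,e+H]$ are disjoint and cover all but $O(H)$ steps of $[n]$. Summing and applying Thm. 3.1,
$$\sqrt{\mathcal L^\star(A,\Pi)}\ge\frac{\Sigma-O(\delta n\sigma_1)}b=(1-O(\delta))\sqrt\Lambda.\qquad∎$$

### C.4 Proof of Cor. 4.1

Constants may now depend on $\alpha$ and $\beta$. By Thm. 4.1, $\mathrm{RMSE}^\star\sim\Sigma/(b\sqrt n)$. By Lem. C.1(b), it suffices to find $\sigma_j$ up to $o(\sigma_1)$ for all but $o(n)$ steps.

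(a) From (3), $A_{tj}=\eta_j/(1-\beta)+O(\beta^{t-j}+1/n)$ for $j\le t$. Hence $\ell_j^2=\eta_j^2(n-j)/(1-\beta)^2+O(1)$.

For $|\omega|\le\pi$ we have $\phi(\omega)=(1-\beta)^{-1}(\omega^2+n^{-2})^{-1/2}+O(1)$. On the arc $(-\pi/b,\pi/b]$, summing over aliases gives
$$\Psi(\omega)=\frac{b\lambda}{1-\beta}+O(b),\qquad V(\omega):=\sum_{r=1}^{b-1}\phi(\omega+2\pi r/b)^2=O(b^2).$$
The mean of $\phi$ over the $3k$ frequencies in this arc is $O(b\ln k)$. Grouping aliases, $b\Delta$ equals the mean of $\Psi^2+2\phi\Psi-V$ over the same frequencies. Therefore
$$\sigma_j^2=\frac{b\eta_j^2}{(1-\beta)^2}\Big(k(1-j/n)+\lambda^2+O\big((1+\lambda)\ln k\big)\Big).$$
The error term is $o(k+\lambda^2)$ uniformly in $b$, which proves (a).

(b) The undamped response has a Lipschitz logarithm and equals $(1+O(n^{-2}))\phi$. As in (10), this gives
$$\Delta=(1+O(1/n))\Big(b\sum_mf_\infty(mb)^2-\|f_\infty\|^2\Big).$$
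The sequence $a_u$ decays exponentially, and $\sum_ua_u^2=\|f_\infty\|^2$. So $\ell_j^2\sim\eta_j^2\|f_\infty\|^2$ uniformly for $j\le n-\sqrt n$. For these $j$, we get $\sigma_j^2\sim b\eta_j^2\sum_mf_\infty(mb)^2$, which proves (b). ∎
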